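# Iterative Magnitude Pruning Is Lossless Down to a Size Independent of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Magnitude Pruning (IMP) deletes the smallest weights of a trained network, retrains, and repeats. It is the standard way of finding sparse networks, but the guarantees we know of for it concern linear models. We prove that IMP is lossless on deep ReLU networks with weight decay. For every training set, depth and decay strength there is a rate $p>0$ with the following property. If each round deletes at most a fraction $p$ of the weights and retraining descends to a local minimum, then the training objective never increases from one round to the next. A network with $M$ weights is thereby reduced to fewer than $1/p$ weights in $O(\log M)$ rounds, however large $M$ is. The reason is a finiteness theorem: the local minima of all pruned networks, over all widths and masks, occupy finitely many levels. We also show that fixed schedules need $\Omega(\log M)$ rounds. Finally, for one hidden layer with a smooth activation and retraining by gradient flow, we prove polynomial bounds that depend on neither the width nor the sample size.

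## 1. Introduction

Trained neural networks can lose most of their weights and still perform well. The usual way to exhibit this is IMP (Han et al., 2015), which also underlies the experiments on the Lottery Ticket Hypothesis (Frankle & Carbin, 2019).

Its success is hard to explain. One small round of pruning does little damage, but many rounds together remove nearly every weight, and the natural bound on the total damage diverges as the initial network grows. Indeed, removing the same number of weights at once can destroy the network. An explanation of IMP must therefore show that the damage does not accumulate.

### 1.1 Related Work

Our starting point is the work of Balwani & Krzyston (2022), who ask for a rigorous account of why IMP works. They propose that it tends to preserve the zeroth-order persistent homology of each layer, which is carried by a maximum spanning tree, and they study the overlap between that tree and the largest weights. Their analysis does not bound the loss.

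Elesedy et al. (2020) analyse IMP in linear models. Frankle et al. (2020) and Paul et al. (2023) relate it experimentally to connected sublevel sets of the error, and the latter model a single round by a quadratic approximation. Guarantees for one-shot magnitude pruning are available under distributional assumptions on the weights (Qian & Klabjan, 2021; Barsbey et al., 2021; Koyuncu, 2026).

Other procedures are known to compress networks. They include greedy forward selection (Ye et al., 2020), randomized second-order pruning (El Cheairi et al., 2025), and derivative matching, which gives width-independent sizes for analytic activations (Wang et al., 2026). None of these results applies to IMP.

The closest structural result is that of Jacot et al. (2022). Using Carathéodory's theorem, they show that local minima of *fully connected* homogeneous networks with weight decay can be realized with $n(n+1)$ units per layer, where $n$ is the sample size. Their argument uses that all units of a layer see the same inputs, which fails once weights are pruned.

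### 1.2 Contributions

We study the zeroth-order topology of the objective in place of that of the weight graph. Our results are as follows.

- At a local minimum of any pruned ReLU network, the weight matrices have rank bounded independently of the widths and the mask (Theorem 3.1). All these minima take finitely many objective values (Theorem 3.3).
- Unstructured IMP, global or local, is lossless down to a size independent of the initial network (Theorem 3.4). To our knowledge this is the first loss guarantee for a complete run of IMP on deep nonlinear networks.
- For smooth networks with one hidden layer and $d$ inputs, IMP with gradient flow reaches $O((d/\varepsilon)^8)$ weights while raising the objective by at most $\varepsilon$, for any data distribution on the unit ball (Theorem 3.6).
- Logarithmically many rounds are necessary for fixed schedules (Theorem 4.1). At depth three, local minima cannot be replaced by critical points (Proposition 4.2).

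The rate $p$ in Theorem 3.4 is not explicit and may be extremely small. Theorem 3.6 is its quantitative counterpart.

## 2. Background & Notation

### 2.1 Networks & Training Objective

A *task* consists of inputs $x_1,\dots,x_n\in\mathbb R^d$, a loss $\mathcal L:\mathbb R^{n\times c}\to[0,\infty)$, a depth $L\ge2$, and a weight decay $\lambda>0$. We assume that $\mathcal L$ is $C^1$ and definable in the sense of Section 2.3. Squared loss and cross-entropy qualify, with any labels.

An *architecture* is a finite directed graph $G=(V,E)$ with $V=V_0\sqcup\dots\sqcup V_L$, $|V_0|=d$ and $|V_L|=c$, in which every edge goes from an earlier layer to a later one. The hidden widths and the edge set are arbitrary. This includes every mask, trainable skip connections, and biases (edges from a constant input).

For weights $w\in\mathbb R^E$, put $w_{uv}=0$ when $(u,v)\notin E$. For $u\in V_0$, let $a_u\in\mathbb R^n$ list the $u$-th coordinates of the inputs. With $\sigma(t)=\max(t,0)$, define
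$$z_v=\sum_u w_{uv}a_u\quad(v\notin V_0),\qquad a_v=\sigma(z_v)\quad(v\text{ hidden}).$$
The *objective* is
$$F_G(w)=\mathcal L\big((z_v)_{v\in V_L}\big)+\tfrac\lambda2\|w\|^2,$$
and its first term is the *training loss*. We drop the subscript $G$ when it is clear. Norms are Euclidean or Frobenius, and $\odot$ is the entrywise product. The matrix $W_k$ holds the weights entering $V_k$, with one row for each vertex of an earlier layer.

We call $w$ *critical* if backpropagation returns a zero gradient for some choice of slopes at the kinks of $\sigma$. Precisely, each hidden unit must have a vector $s_u\in[0,1]^n$, equal to $1$ where $z_u>0$ and to $0$ where $z_u<0$, such that the vectors
$$b_v=\partial\mathcal L/\partial z_v\quad(v\in V_L),\qquad b_u=s_u\odot\sum_v w_{uv}b_v\quad(u\text{ hidden})$$
satisfy
$$\lambda w_{uv}+\langle a_u,b_v\rangle=0\qquad\text{for all }(u,v)\in E.\tag{1}$$

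### 2.2 Iterative Magnitude Pruning

IMP at rate $p$ starts from an architecture $G_0$ and a local minimum $w^0$ of $F_{G_0}$. Round $t\ge1$ has two steps.

1. **Prune.** Split the surviving edges into groups. From each group, of size $m$ say, delete at most $pm$ edges, smallest magnitude first, with ties broken arbitrarily. This gives $G_t$.
2. **Retrain.** Move to a local minimum $w^t$ of $F_{G_t}$ that is no worse than the pruned weights:
$$F_{G_t}(w^t)\le F_{G_t}\big(w^{t-1}|_{G_t}\big).\tag{2}$$

A single group gives *global* pruning, and one group per layer gives *local* pruning. A point as in step 2 exists because $F_{G_t}$ is continuous and coercive. Any such point is allowed. It need not be globally optimal, isolated, or close to $w^{t-1}$.

### 2.3 Persistence & Tame Topology

The zeroth persistence diagram of $F_G$ records the births and deaths of components of $\{F_G\le h\}$ as $h$ increases. Components are born at local minima, and we will control the heights of these births.

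"Definable" refers to a fixed o-minimal expansion of the real field, such as the real exponential field (Wilkie, 1996). Definability is preserved by first-order constructions, including differentiation. We use three standard facts (van den Dries, 1998).

- An infinite definable subset of $\mathbb R$ contains an interval.
- A definable family of nonempty sets has a definable selection.
- A definable map on an interval is $C^1$ outside a finite set.

## 3. A Landscape Perspective on Magnitude-Based Pruning

We first describe the local minima of pruned networks. We then deduce that IMP is lossless, and finish with quantitative bounds.

### 3.1 Local Minima of Pruned Networks

Equation (1) shows that a fully connected layer has rank at most $n$ at a critical point. A pruned layer is only a masked copy of such a matrix, and masking can make the rank arbitrarily large. At a local minimum this does not happen. Define
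$$R_L=c,\qquad R_k=R_{k+1}+d+n\,2^{\,nR_{k+1}+n^2}\quad(1\le k<L),\qquad R=R_1.$$

**Theorem 3.1.** *For every architecture $G$ and every local minimum of $F_G$,*
$$\sum_{k=1}^L\operatorname{rank}W_k\le R.$$

*Proof.* See Appendix A.2.

The proof shifts mass among the units of a layer along directions in which the objective is constant. This is in the spirit of the weight shifting of Motzkin & Straus (1965). The shifted points are again local minima, and their optimality conditions constrain the mask of the incoming edges.

**Definition 3.2.** The *set of levels* $\Lambda$ of a task consists of the values of $F_G$ at critical points, as $G$ ranges over architectures with at most $nR$ units in each hidden layer.

**Theorem 3.3.**

1. *The set $\Lambda$ is finite.*
2. *Every local minimum of every architecture has its objective value in $\Lambda$. If $L=2$, so does every critical point.*
3. *Fix the inputs, the loss and the depth. For all but finitely many $\lambda$, two local minima with the same objective value have the same training loss, even if their architectures differ.*

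*Proof.* See Appendix A.3.

Thus the zeroth persistence diagrams of all the functions $F_G$ share one finite set of possible birth times.

### 3.2 Lossless Iterative Magnitude Pruning

Finiteness gives the following explanation of IMP.

> *The levels are separated by a gap that depends on neither the width nor the mask. Deleting a small fraction of the smallest weights raises the objective by less than this gap. Retraining must end on a level, so it ends on the previous level or a lower one. No damage is carried into the next round.*

**Theorem 3.4.** *For every task there is $p\in(0,\frac12]$ such that every run of IMP at rate $p$, from any architecture and any local minimum, satisfies*
$$F(w^0)\ge F(w^1)\ge F(w^2)\ge\cdots.\tag{3}$$
*Moreover:*

1. *At most $|\Lambda|-1$ of these inequalities are strict. Unless $\lambda$ is one of the exceptions in Theorem 3.3, the training loss is unchanged in all other rounds.*
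2. *If $L=2$, then (3) holds even when the $w^t$ are only critical points.*
3. *There are constants $\nu_0,K>0$, depending only on the task, with the following property. Suppose each $w^t$ is only within distance $\nu\le\nu_0$ of a local minimum of $F_{G_t}$, and (2) holds up to an additive $\nu$. Then $F(w^t)\le F(w^0)+2K\nu$ for all $t$.*

**Corollary 3.5.** *Start with $M$ weights and run global IMP, deleting $\lfloor pm\rfloor$ of the $m$ surviving weights in each round. After at most $2p^{-1}\ln M$ rounds, fewer than $1/p$ weights remain and the objective is at most $F(w^0)$. If $w^0$ is a global minimum of $F_{G_0}$, so is the final sparse network.*

*Proof.* See Appendix A.4 for both statements.

A spanning tree of a layer with $N$ units on one side has at least $N$ edges, whereas $1/p$ does not depend on $N$. So IMP exceeds the topologically critical compression ratio of Balwani & Krzyston (2022) by an unbounded factor, at no cost in the objective. Preserving the spanning trees is not necessary for its success.

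### 3.3 Polynomial Bounds under Gradient Flow

For smooth networks with one hidden layer, a different argument gives polynomial bounds and needs no assumption about local minima. Let
$$f(x;w)=\sum_u\alpha_u\,\phi(\langle\beta_u,x\rangle),\qquad F(w)=\mathbb E\,\ell(f(x;w),y)+\tfrac\lambda2\|w\|^2,$$
where $w=(\alpha,\beta)$, $\alpha_u\in\mathbb R$ and $\beta_u\in\mathbb R^d$. We assume the following.

- The law of $(x,y)$ is arbitrary, subject to $\|x\|\le1$.
- The activation $\phi$ is $C^3$, its first three derivatives are bounded, and $\phi(0)=0$. Examples are tanh, GELU and SiLU.
- The loss $\ell\ge0$ is $C^3$ in $f$. It and its first three derivatives are bounded for bounded $f$, uniformly in $y$.

Retraining now means running gradient flow on the surviving weights from their current values and taking any limit point.

**Theorem 3.6.** *Let $w^0$ be any stationary point of a network with $M$ weights. There is a constant $C$, depending only on $\phi,\ell,\lambda$ and an upper bound on $F(w^0)$, such that the following holds for every $\varepsilon\in(0,1]$. Put $D=Cd/\varepsilon$. While $m\ge D^8$ weights survive, delete the*
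$$\Big\lfloor \frac{m}{D^5\lfloor\log_2m\rfloor^{10}}\Big\rfloor$$
*weights of smallest magnitude and retrain. This ends after at most $3D^5(\log_2M)^{11}$ rounds, with fewer than $D^8$ weights and objective at most $F(w^0)+\varepsilon$.*

*Proof.* See Appendix A.5.

## 4. Examples & Lower Bounds

### 4.1 Iteration Is Necessary

Take $L=2$, $\lambda=1$, inputs $e_1,e_2\in\mathbb R^2$, and $\mathcal L(f)=\frac12\|f-(4,3)\|^2$, where $f\in\mathbb R^2$ lists the two scalar predictions. The fully connected ReLU network with $N$ hidden units has $M=3N$ weights.

**Theorem 4.1.** *The minimum of this objective is $9/2$. Under global magnitude pruning, the following hold.*

1. *There is a global minimum with no zero weight such that deleting at least a third of its weights in one round leaves $F\ge8$, however the network is retrained.*
2. *Fix a schedule of sizes $M=m_0>\dots>m_T\ge8$ with $T<\log_2(M/m_T)$. Suppose retraining does not move a point that is already a global minimum. Then from some global minimum, IMP with this schedule ends with $F\ge8$.*

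*Proof.* See Appendix A.6.

The order $\log M$ in Corollary 3.5 is therefore optimal among schedules fixed in advance.

### 4.2 Critical Points Do Not Suffice at Depth Three

**Proposition 4.2.** *There is a task with $L=3$ for which the following holds at every rate $p>0$. If retraining may stop at any critical point satisfying (2), then some run of global IMP starts at a global minimum and raises the objective by at least $1$.*

*Proof.* See Appendix A.6.

## 5. Discussion & Future Work

Our results assign a role to each ingredient of IMP. The magnitude criterion makes a small fraction of the weights a small perturbation. Weight decay confines local minima to finitely many levels. Iteration keeps each perturbation below the gap between levels.

Several questions remain. The rank bound $R$ is a tower of exponentials in the depth, and we give no lower bound on the gap. Polynomial bounds for deep networks are open. We assume that retraining reaches a local minimum satisfying (2), or comes close to one, and we do not prove that weight rewinding does so. Finally, the guarantees concern the objective being trained, and they do not cover shared weights or normalization layers.

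## A. Proofs

### A.1 Criticality & Reweighting

The first lemma is standard. We include the proof because minima may lie on kinks.

**Lemma A.1.** *Every local minimum is critical. Every critical point is balanced: $\sum_jw_{ju}^2=\sum_vw_{uv}^2$ for each hidden unit $u$.*

*Proof.* Let $w$ minimize $F$ on a closed ball centred at $w$. Replace $\sigma$ by $\sigma_\mu(t)=\mu\log(1+e^{t/\mu})$. The resulting objective $F^\mu$ is $C^1$ and converges to $F$ uniformly on the ball as $\mu\downarrow0$.

Let $w^\mu$ minimize $F^\mu+\|\cdot-w\|^2$ on the ball. The limiting function has $w$ as its unique minimizer, so $w^\mu\to w$. For small $\mu$ the point $w^\mu$ is interior, and hence
$$\lambda w^\mu_{uv}+\langle a_u^\mu,b_v^\mu\rangle=-2(w^\mu_{uv}-w_{uv})\qquad((u,v)\in E),$$
where backpropagation uses the slopes $\sigma_\mu'(z_u^\mu)\in[0,1]^n$. Along a subsequence these slopes converge. Their limits are $1$ where $z_u>0$ and $0$ where $z_u<0$. Passing to the limit gives (1).

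At a critical point $a_u=s_u\odot z_u$, so
$$\lambda\sum_vw_{uv}^2=-\Big\langle a_u,\sum_vw_{uv}b_v\Big\rangle=-\langle z_u,b_u\rangle=\lambda\sum_jw_{ju}^2.\qquad\square$$

Fix a hidden layer $V_k$. For $\tau\in[-1,\infty)^{V_k}$, let $w[\tau]$ be obtained by multiplying every weight entering or leaving $u\in V_k$ by $\sqrt{1+\tau_u}$. Consider the linear conditions
$$\sum_{u\in V_k}\tau_uw_{uv}a_u=0\quad\text{for every }v\text{ in a later layer},\tag{4}$$
$$\sum_{u\in V_k}\tau_uw_{ju}b_u=0\quad\text{for every }j\text{ in an earlier layer}.\tag{5}$$
For each of the $n$ samples, the coefficient matrix of (4) is a diagonal rescaling of the matrix of weights leaving $V_k$. So (4) has rank at most $n\sum_{i>k}\operatorname{rank}W_i$. Likewise, (5) has rank at most $n\operatorname{rank}W_k$.

**Lemma A.2.** *Let $w$ be critical. If (4) holds, then $w[\tau]$ has the same outputs and the same norm as $w$. If (5) also holds, then $w[\tau]$ is critical.*

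*Proof.* Activations in earlier layers do not change. For $u\in V_k$, both $z_u$ and $a_u$ are multiplied by $\sqrt{1+\tau_u}$. By (4) and induction over the layers, $z_v$ is unchanged in all later layers. By balance, (1) and (4),
$$\|w[\tau]\|^2-\|w\|^2=2\sum_{u\in V_k}\tau_u\sum_vw_{uv}^2=-\frac2\lambda\sum_v\Big\langle\sum_{u\in V_k}\tau_uw_{uv}a_u,\;b_v\Big\rangle=0.$$

The original slopes remain admissible. With these slopes, $b_v$ is unchanged in later layers, and $b_u$ is multiplied by $\sqrt{1+\tau_u}$ for $u\in V_k$. By (5) and downward induction, $b_j$ is unchanged in earlier hidden layers. So equation (1) is multiplied by $\sqrt{1+\tau_u}$ on edges meeting $u\in V_k$, and is unchanged on all other edges. $\square$

### A.2 Proof of Theorem 3.1

**Lemma A.3.** *Let $X$ and $A$ be real matrices of the same shape with $X_{ju}\in\{0,A_{ju}\}$ for all $j,u$. If $\operatorname{rank}A\le n$ and $\operatorname{rank}(X\odot X)\le r$, then $\operatorname{rank}X\le n2^{r+n^2}$.*

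*Proof.* Let $N$ be the number of columns. We first prove a claim about any subspace $H\subseteq\mathbb R^N\times\mathbb R^N$ of dimension $q$. There is a family of at most $2^q$ sets $S\subseteq\{1,\dots,N\}$ such that each $(y,z)\in H$ with $y\odot z=0$ satisfies, for some $S$ in the family,
$$y=0\text{ outside }S,\qquad z=0\text{ on }S.$$

We use induction on $q$. Suppose that for each $u$, one of the coordinates $y_u,z_u$ vanishes identically on $H$. This includes the case $q=0$. Then the single set $S=\{u:z_u\equiv0\text{ on }H\}$ suffices. Otherwise, choose $u$ for which neither coordinate vanishes identically. Every pair with $y\odot z=0$ lies in $H\cap\{y_u=0\}$ or in $H\cap\{z_u=0\}$. Both subspaces have dimension $q-1$, and the union of their families proves the claim.

Now put $Y=X\odot X$ and $Z=A\odot A-Y$, so that $Y\odot Z=0$. Since $\operatorname{rank}(A\odot A)\le n^2$, the rows of $[\,Y\ Z\,]$ span a space $H$ of dimension at most $r+n^2$. Assign to each row $j$ a set $S$ given by the claim. Outside $S$ we have $X_{ju}=0$. On $S$ we have $X_{ju}^2=A_{ju}^2$, which forces $X_{ju}=A_{ju}$.

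The rows of $X$ assigned to $S$ are therefore images of rows of $A$ under one coordinate projection. They span at most $n$ dimensions. Summing over the sets $S$ gives the bound. $\square$

Let $w$ be a local minimum. We show by downward induction that $\sum_{i\ge k}\operatorname{rank}W_i\le R_k$. For $k=L$ this holds because $W_L$ has $c$ columns.

Let $k<L$, and let $T\subseteq\mathbb R^{V_k}$ be the solution space of (4). By the induction hypothesis, $\dim T^\perp\le nR_{k+1}$. Choose an open ball around $w$ on which $F\ge F(w)$. For all small $\tau\in T$, the point $w[\tau]$ lies in this ball, and $F(w[\tau])=F(w)$ by Lemma A.2. So $w[\tau]$ is also a local minimum, and it is balanced by Lemma A.1.

Take a hidden unit $j$ in a layer before $V_k$. Its incoming weights are the same in $w$ and $w[\tau]$. Subtracting the two balance equations at $j$ gives
$$\sum_{u\in V_k}\tau_uw_{ju}^2=0.$$
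This holds for all small $\tau\in T$, and hence for all $\tau\in T$.

Let $X$ consist of the rows of $W_k$ indexed by hidden units. We have shown that the rows of $X\odot X$ lie in $T^\perp$. By (1), each $X_{ju}$ is either $0$ or $A_{ju}=-\langle a_j,b_u\rangle/\lambda$, and $\operatorname{rank}A\le n$. Applying Lemma A.3 and adding the $d$ input rows,
$$\operatorname{rank}W_k\le d+n2^{\,nR_{k+1}+n^2}.$$
This completes the induction. $\square$

### A.3 Proof of Theorem 3.3

**Part 1.** Definition 3.2 involves finitely many architectures up to relabelling, so fix one of them. What follows is the usual nonsmooth Morse–Sard argument (Bolte et al., 2007; Bolte & Pauwels, 2021).

Call a path of weights *regular* if it is $C^1$ and each coordinate of each $z_v$ has constant sign in $\{-,0,+\}$ along it. On a regular path, $\dot a_u=s_u\odot\dot z_u$ for hidden $u$ and any admissible slopes. Differentiating the definition of $z_v$ gives
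$$\sum_{v\notin V_0}\langle\dot z_v,b_v\rangle=\sum_{(u,v)\in E}\dot w_{uv}\langle a_u,b_v\rangle+\sum_{u\text{ hidden}}\langle\dot z_u,b_u\rangle.$$
The hidden terms cancel, and the output terms sum to the derivative $\dot{\mathcal L}$ of the training loss. So at a critical point of the path,
$$\dot{\mathcal L}=-\lambda\langle w,\dot w\rangle.\tag{6}$$

The critical set is definable. If $F$ took infinitely many values on it, those values would contain an interval. By the facts in Section 2.3, on a smaller interval there would be a regular path of critical points $w(h)$ with $F(w(h))=h$. But (6) gives $\frac{d}{dh}F(w(h))=0$, a contradiction.

**Part 2.** Let $w$ be critical with $\sum_k\operatorname{rank}W_k\le R$. Local minima have this property by Lemma A.1 and Theorem 3.1. When $L=2$, all critical points have it, since $\operatorname{rank}W_1\le d$ and $\operatorname{rank}W_2\le c$.

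We use a Carathéodory reduction, as Jacot et al. (2022) do in the fully connected case. Fix a hidden layer $V_k$. The combined system (4)–(5) has rank at most $nR$. Its solutions with $\tau\ge-1$ form a polyhedron that contains $0$ and contains no line. At a vertex of this polyhedron, all but at most $nR$ coordinates equal $-1$.

For such a $\tau$, Lemma A.2 shows that $w[\tau]$ is critical with the same outputs and norm. Units with $\tau_u=-1$ now carry only zero weights, and removing them preserves criticality. No rank increases, since rows and columns have only been scaled or removed.

Repeat this for each hidden layer. The result is a critical point with at most $nR$ units per hidden layer, and with the outputs and norm of $w$. Hence $F(w)\in\Lambda$.

**Part 3.** The bound $R$ does not depend on $\lambda$, and the reduction preserves both terms of the objective. Suppose the assertion fails for infinitely many $\lambda$. Then there is one pair of architectures from Definition 3.2 that, for infinitely many $\lambda$, has critical points with equal objectives and different norms.

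The set of these $\lambda$ is definable. On some interval we can therefore select such points along regular paths $w(\lambda)$ and $\tilde w(\lambda)$. By (6),
$$\frac d{d\lambda}\Big(\mathcal L+\frac\lambda2\|w(\lambda)\|^2\Big)=\frac12\|w(\lambda)\|^2,$$
and the same holds for $\tilde w$. The objectives agree on the interval, so the norms agree. This is a contradiction. $\square$

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

Let $\Delta$ be the least distance between distinct elements of $\Lambda$, with $\Delta=1$ if $|\Lambda|=1$. Put $B=1+\sqrt{2\max\Lambda/\lambda}$. Since $\mathcal L\ge0$, every point with objective in $\Lambda$ has norm at most $B-1$.

We claim that $F_G$ is $K$-Lipschitz on $\{\|w\|\le B\}$ for some $K>0$ independent of $G$. Let $A_k$ be the matrix whose columns are the activations of layers $0,\dots,k$, using $z_v$ in the output layer. The preactivations of layer $k$ are $A_{k-1}W_k$. So for $w,w'$ in the ball,
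$$\|A_k\|\le(1+B)\|A_{k-1}\|,$$
$$\|A_k-A_k'\|\le(1+B)\|A_{k-1}-A'_{k-1}\|+\|A'_{k-1}\|\,\|w-w'\|.$$
Thus the outputs are bounded and Lipschitz with constants independent of $G$. The claim follows because $\mathcal L$ is $C^1$.

Set
$$p=\min\Big\{\frac12,\Big(\frac{\Delta}{2KB}\Big)^2\Big\}.$$
In each group, the deleted weights carry at most a fraction $p$ of the squared norm, since they are the smallest. Pruning therefore moves the weights by at most $\sqrt p\,B$, and keeps them in the ball. By (2),
$$F(w^t)\le F(w^{t-1})+K\sqrt p\,B\le F(w^{t-1})+\Delta/2.$$
Both $F(w^t)$ and $F(w^{t-1})$ lie in $\Lambda$, so $F(w^t)\le F(w^{t-1})$. This proves (3). Items 1 and 2 follow from Theorem 3.3.

For item 3, put $\nu_0=\min\{1,\Delta/(8K+4)\}$, and let $\bar w^t$ be a local minimum within distance $\nu$ of $w^t$. Then $\|w^t\|\le B$ and
$$F(\bar w^t)\le F(\bar w^{t-1})+\Delta/2+(2K+1)\nu<F(\bar w^{t-1})+\Delta.$$
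So $F(\bar w^t)$ is nonincreasing, which gives $F(w^t)\le F(w^0)+2K\nu$.

For the corollary, note that $\lfloor pm\rfloor\ge pm/2$ whenever $m\ge1/p$. Each such round multiplies the number of weights by at most $e^{-p/2}$ and leaves at least one weight. So there are at most $2p^{-1}\ln M$ such rounds. The remaining assertions follow from (3). $\square$

### A.5 Proof of Theorem 3.6

Put $B^2=2(F(w^0)+1)/\lambda$. In this section, the constants $C_i$ and those implicit in $O(\cdot)$ depend only on $\phi,\ell,\lambda$ and an upper bound on $B$.

On any fixed ball, $f=\langle\alpha,\phi(\beta x)\rangle$ and its first three derivatives in $w$ are bounded in operator norm, independently of the width and of $d$. This follows from $\|\beta x\|\le\|\beta\|$ and $\|h\odot h'\|\le\|h\|\|h'\|$. The same then holds for $F$. In particular, gradient flow started in the ball of radius $B$ stays in a ball of radius $O(1)$, and its limit points are stationary on the surviving weights.

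At a stationary point, the immediate cost of pruning is at most quadratic in the deleted weights (LeCun et al., 1989). The next lemma shows that retraining makes the cost cubic in the size of the damaged units.

**Lemma A.4.** *Let $w$ be stationary on its surviving weights, with $\|w\|\le B$. Let $U$ be a set of hidden units, and let $\rho$ be the norm of all weights incident to $U$. Delete any set of weights, and let $\delta$ be the vector of deleted weights not incident to $U$. After retraining, the objective is at most*
$$F(w)+O(\rho^3+\|\delta\|^2).$$

*Proof.* Write weight vectors as $(\xi,\zeta)$, where $\xi$ holds the weights incident to $U$. Put $H(\zeta)=F(0,\zeta)$. Since $\phi(0)=0$, we have $\nabla_\xi F(0,\zeta)=0$. The trapezoid rule, applied to the derivative of $s\mapsto F(s\xi,\zeta)$ on $[0,1]$, gives
$$\big|F(\xi,\zeta)-H(\zeta)-\tfrac12\langle\xi,\nabla_\xi F(\xi,\zeta)\rangle\big|\le C_1\|\xi\|^3.\tag{7}$$
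The units in $U$ contribute $O(\|\xi\|^2)$ to $f$, and $\nabla_\zeta f$ does not depend on $\xi$. So, enlarging $C_1$,
$$\|\nabla_\zeta F(\xi,\zeta)-\nabla H(\zeta)\|\le C_1\|\xi\|^2.\tag{8}$$

At $w=(\xi^*,\zeta^*)$, these give $H(\zeta^*)\le F(w)+C_1\rho^3$ and $\|\nabla H(\zeta^*)\|\le C_1\rho^2$. Here the gradient is taken over the weights present before the deletion. By Taylor's theorem and $\rho\le B$,
$$H_0:=H(\zeta^*-\delta)\le F(w)+O(\rho^3+\|\delta\|^2).$$
If $\rho=0$, the flow starts at objective $H_0$ and we are done. Assume $\rho>0$.

The flow starts with $\|\xi\|\le\rho$ and $H(\zeta)=H_0$. Using (8) with $-\langle a,b\rangle\le\|a-b\|^2$, and then (7), we find that along the flow
$$\frac{d}{dt}H(\zeta)\le C_1^2\|\xi\|^4,\qquad\frac d{dt}\|\xi\|^2\le-4(F-H)+4C_1\|\xi\|^3.$$

Suppose that $F>H_0+(C_1^2+C_1+1)\rho^3$ throughout $[0,1/\rho]$. For as long as $\|\xi\|\le\rho$ in this interval, we have $H\le H_0+C_1^2\rho^3$, and hence $\frac d{dt}\|\xi\|^2\le-4\rho^3$. So $\|\xi\|$ never exceeds $\rho$ in the interval, and $\|\xi(1/\rho)\|^2\le-3\rho^2$. This is impossible. Thus $F$ drops to $H_0+O(\rho^3)$ at some time, and it does not increase afterwards. $\square$

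**The schedule.** Let *stage $i$* consist of the rounds that start with $m\in[2^i,2^{i+1})$ weights. Each of them deletes $h=\lfloor p_im\rfloor$ weights, where $p_i=(Di^2)^{-5}$. Only stages with $2^i\ge D^8/2$ occur. Once $D$ exceeds an absolute constant, summing over these stages gives
$$\sum_ip_i^{1/5}\le\frac2D,\qquad\sum_ip_i^{-6/5}2^{-i}=D^6\sum_ii^{12}2^{-i}\le\frac1D.\tag{9}$$
We also have $p_i\le1/32$, and the second bound implies $p_i2^i\ge1$.

Fix a stage, and write
$$p=p_i,\qquad q=p^{1/5}2^i,\qquad\kappa=\sqrt{2B^2/q}.$$
Then $p2^{i-1}\le h\le p2^{i+1}\le q/2$. So the stage has at most $3/p$ rounds. Summing over $i\le\log_2M$ gives the stated bound on the number of rounds.

**One round.** Suppose the round starts at a stationary point $w$ with $\|w\|\le B$. Each surviving input weight satisfies
$$\lambda\beta_{uj}=-\alpha_u\,\mathbb E\big[\ell'\,\phi'(\langle\beta_u,x\rangle)\,x_j\big].$$
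This gives $\|\beta_u\|=O(|\alpha_u|)$. Substituting that bound back into the equation,
$$|\beta_{uj}-\gamma_j\alpha_u|\le C_2\alpha_u^2,\qquad\text{where }\gamma_j=-\phi'(0)\,\mathbb E[\ell'x_j]/\lambda.\tag{10}$$
Set $\beta_{u0}=\alpha_u$ and $\gamma_0=1$, so that (10) covers the output weights too. For $0\le j\le d$, call the surviving weights $\beta_{uj}$ *class $j$*. A class is *large* if it has at least $q$ members at the start of the round, and *small* otherwise.

Apply Lemma A.4 with $U$ the set of units that lose a weight and have $|\alpha_u|\le2\kappa$. Then $\rho^2=O(h\kappa^2)=O(p^{4/5})$, so $\rho^3=O(p^{6/5})$.

It remains to bound $\|\delta\|^2$. Let $\omega$ be the largest deleted magnitude. Each entry of $\delta$ is a deleted weight $\beta_{uj}$ with $|\alpha_u|>2\kappa$.

*Large classes.* If class $j$ is large, at least $q/2$ of its weights survive the round, and they belong to distinct units. Since $\sum_v\alpha_v^2\le B^2$, one of these units $v$ has $|\alpha_v|\le\kappa$. Now $|\beta_{uj}|\le\omega\le|\beta_{vj}|$, so (10) gives
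$$\omega\le|\gamma_j|\kappa+C_2\kappa^2,\qquad|\gamma_j|\le\frac\omega{|\alpha_u|}+C_2|\alpha_u|.$$
Since $\kappa<|\alpha_u|/2$, these imply $|\beta_{uj}|\le\omega\le3C_2\kappa|\alpha_u|$. Each unit has at most $d+1$ weights. So large classes contribute $O(d\kappa^2)=O(d/q)$ to $\|\delta\|^2$ in this round.

*Small classes.* Every deleted weight has square at most $\omega^2\le B^2/(m-h)\le2B^22^{-i}$. Once a class is small, it can lose fewer than $q$ further weights. So small classes contribute $O(dq2^{-i})=O(dp^{1/5})$ to the sum of $\|\delta\|^2$ over the *whole stage*.

**Summation.** Over any initial part of stage $i$, the objective increases by at most
$$\frac3p\,O\Big(p^{6/5}+\frac dq\Big)+O(dp^{1/5})\le C_3d\big(p_i^{1/5}+p_i^{-6/5}2^{-i}\big).$$
By (9), the total increase up to any round is at most $3C_3d/D$. This is at most $\varepsilon$ when $C\ge3C_3$.

The estimate after a round uses $\|w\|\le B$ only at the starts of that round and earlier ones. It yields $F\le F(w^0)+1$, and hence $\|w\|\le B$, at the start of the next round. By induction it holds throughout the run. $\square$

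### A.6 Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Let unit $u$ have input weights $\beta_u\in\mathbb R^2$ and output weight $\alpha_u$. Then $f=\sum_u\alpha_u\sigma(\beta_u)$, so $\|f\|\le\frac12\|w\|^2$. Therefore
$$F\ge\tfrac12\|f-(4,3)\|^2+\|f\|\ge\tfrac12(5-\|f\|)^2+\|f\|\ge\tfrac92.$$
For $1\le h\le N$, let $w^{(h)}$ have $h$ units with $\alpha_u=2/\sqrt h$ and $\beta_u=\alpha_u(\frac45,\frac35)$, and all other weights zero. Then $F(w^{(h)})=9/2$.

None of the $2h$ largest weights of $w^{(h)}$ leaves the second input. Pruning to at most $2h$ weights therefore disconnects that input. From then on $f_2=0$, and
$$F\ge\tfrac92+\tfrac12(f_1-4)^2+|f_1|\ge8.$$
Taking $h=N$ proves part 1.

For part 2, some round $t$ has $m_t<m_{t-1}/2$. Start from $w^{(h)}$ with $h=\lfloor m_{t-1}/3\rfloor$. The earlier rounds delete only zero weights, so the network does not move. Since $m_{t-1}\ge8$, we have $m_t<m_{t-1}/2\le2h$. Thus round $t$ disconnects the second input. $\square$

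**Proof of Proposition 4.2.** Take $n=d=c=1$, $x_1=1$, $\mathcal L(f)=\frac12(f-3)^2$ and $\lambda=1$. Start from the fully connected network with two hidden layers of width $N$, where $N$ is a multiple of $16$ and $N\ge16/p$. Split its middle edges into $N$ perfect matchings, and let $G^{(r)}$ keep the first $r$ of them.

For $q\ge0$, let $w(r,q)$ have outer weights $q/\sqrt N$ and middle weights $q/\sqrt{Nr}$. Each layer then has norm $q$, and
$$f=q^3\sqrt{r/N},\qquad F=\tfrac12(3-f)^2+\tfrac32q^2.$$
Let $q_r$ minimize this expression over $q\ge0$.

The point $w(r,q_r)$ is critical. This is immediate if $q_r=0$. Otherwise $F$ is smooth there, and optimality in $q$ gives $q_r^2=(3-f)f$. For an edge $e$ in a layer with $m$ edges, it follows that $w_e\,\partial_eF=(q_r^2-(3-f)f)/m=0$.

The point $w(N,q_N)$ is a global minimum of the full network. Indeed, $|f|$ is always at most the product of the three layer norms, and for a fixed product the penalty is least when these norms are equal. Testing $q=1$ shows that its objective is at most $7/2$.

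The middle weights of $w(r,q_r)$ are the smallest, so IMP may delete the $r$-th matching. For $r>N/16$ this is a fraction at most $p$ of the weights. The output of the pruned network is $\sqrt{(r-1)/N}$ times the product of its layer norms. If $q'$ is the geometric mean of these norms, then $w(r-1,q')$ has the same output and no larger norm. So retraining to $w(r-1,q_{r-1})$ satisfies (2).

Continue until $r=N/16$, where $f=q^3/4$. If $q\le2$, then $F\ge\frac92-\frac34q^3+\frac32q^2\ge\frac92$. If $q\ge2$, then $F\ge\frac32q^2\ge6$. In either case the objective has risen by at least $1$. $\square$
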